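# Sequential Estimation of a Proportion by the Sample Mean: Separate Control of the Two Tails Costs Order $\varepsilon^{-3/4}$ Extra Observations in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far sequential estimation by the inclusion principle can be improved for a binomial proportion $p$, when the estimate is the sample mean and the lower and upper confidence sequences have separate error probabilities adding up to $\delta$. For fixed $\delta$ and margin of error $\varepsilon\to0$, the least worst-case expected sample size is $z^2/(4\varepsilon^2)+\Theta(\varepsilon^{-3/4})$, where $z$ is the upper $\delta/2$ normal quantile. The lower bound allows arbitrary randomized stopping. The upper bound is attained by a nonrandomized rule. On a prescribed compact subinterval of $(0,1)$, this rule also uses at most $z^2p(1-p)/\varepsilon^2+O(1/\varepsilon)$ observations on average, and that order is optimal as well. If either of the two restrictions is removed, a randomized procedure with $z^2/(4\varepsilon^2)+O(1)$ observations on average suffices.

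## 1 Introduction

Once a sequential method guarantees its confidence level, the remaining question is how many observations it needs. Chen [4] obtains such guarantees from the *inclusion principle*. To estimate the mean of a $[0,1]$-valued variable with margin $\varepsilon$ and confidence $1-\delta$, his Stopping Rules A and B sample until a confidence sequence fits inside $[\overline X_n-\varepsilon,\overline X_n+\varepsilon]$. When the sample mean is near $\frac12$, these rules need at least about $\ln(2s/\delta)/(2\varepsilon^2)$ observations, where $s$ is the number of stages. The normal approximation suggests only

$$N=\frac{z^2}{4\varepsilon^2},\qquad z=\Phi^{-1}\Big(1-\frac\delta2\Big).$$

For $\delta=0.05$, the first number exceeds $1.9N$. Better confidence sequences would reduce the difference, and we ask what the best possible ones can achieve.

The six analytic rules of [4] share two features. The estimate is the sample mean, and the lower and upper confidence limits each receive their own error probability. We keep these features and leave everything else free.

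Let $X_1,X_2,\dots$ be i.i.d. Bernoulli variables with mean $p\in(0,1)$. A *scheme* is an almost surely finite stopping time $\tau\ge1$, which may use auxiliary randomization. We call it *tail-controlled* if $\alpha_1+\alpha_2\le\delta$, where

$$\alpha_1=\sup_p\Pr\nolimits_p\{\overline X_\tau\le p-\varepsilon\},\qquad \alpha_2=\sup_p\Pr\nolimits_p\{\overline X_\tau\ge p+\varepsilon\}.$$

This class contains the usual equal-tailed schemes, for which $\alpha_1,\alpha_2\le\delta/2$. It is also exactly the class that this form of the inclusion principle can produce.

**Theorem 1.** *A scheme $\tau$ is tail-controlled if and only if there are adapted sequences $\mathcal L_n,\mathcal U_n$ and numbers $\delta_1+\delta_2\le\delta$ such that, for every $p$,*

$$\Pr\nolimits_p\{\mathcal U_n>p\text{ for all }n\}\ge1-\delta_1,\qquad \Pr\nolimits_p\{\mathcal L_n<p\text{ for all }n\}\ge1-\delta_2,$$

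*and such that $\overline X_\tau-\varepsilon\le\mathcal L_\tau$ and $\mathcal U_\tau\le\overline X_\tau+\varepsilon$.*

Sufficiency is the argument of [4] applied to each tail. For necessity, take $(\mathcal L_n,\mathcal U_n)=(\overline X_n-\varepsilon,\overline X_n+\varepsilon)$ if $n=\tau$, and $(0,1)$ otherwise.

Our main result is that, for fixed $\delta\in(0,1)$ and $\varepsilon\to0$,

$$\inf_{\tau\ \text{tail-controlled}}\ \sup_p\ \mathbb E_p[\tau]=N+\Theta(\varepsilon^{-3/4}).\tag{1}$$

The exponent falls between two classical answers. For a normal mean with known variance, Stein and Wald [14] proved that fixed-size sampling is minimax, and Simons [13] showed that an unknown variance adds only a bounded number of observations. For Bernoulli data, a tail-controlled fixed sample must pay the continuity correction and has size at least $N+1/\varepsilon-O(1)$. See [2, 16] for such lattice effects and their cost. By (1), sequential sampling removes most of this correction, but no stopping rule reduces it to a bounded number.

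Earlier optimality results concern other criteria or stop at first order.

- Chow and Robbins [6] attain the normal sample size with asymptotic coverage.
- Frey [9] and Chen and Chen [5] tune binomial stopping rules numerically to guarantee coverage, and [5] proves first-order optimality.
- Yaacoub, Moustakides and Mei [19] find the optimal rule when coverage is averaged over a prior.
- Deep et al. [8] prove lower bounds in the regime $\delta\to0$.
- For fixed samples, there are optimal monotone fixed-width intervals [1] and guaranteed intervals for bounded means with first-order Gaussian efficiency [12].

The lattice corrections of Stevens [15] and Decrouez and Hall [7] alter the reported statistic. Here the statistic is unchanged, and the stopping rule must do all of the smoothing. To our knowledge, neither bound in (1) was known.

Section 2 states the lower bounds. Section 3 gives a stopping rule that attains them and examines the two restrictions. Section 4 concludes, and the proofs are in the appendices.

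We write $S_n=X_1+\dots+X_n$ and $\overline X_n=S_n/n$. The standard normal density and distribution function are $\phi$ and $\Phi$. The fractional part of $y$ is $\langle y\rangle$, and $*$ denotes convolution. The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or on the scheme and may change between occurrences.

## 2 Lower Bounds for Expected Sample Sizes

The bounds of this section place no condition on the number of stages or on the form of the stopping region. They also apply to schemes that are tail-controlled over all distributions on $[0,1]$, since these include the Bernoulli distributions.

### 2.1 The Worst Case

**Theorem 2.** *For every $\delta\in(0,1)$ there are $c,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every tail-controlled scheme satisfies*

$$\sup_p\mathbb E_p[\tau]\ge\frac{z^2}{4\varepsilon^2}+c\,\varepsilon^{-3/4}.$$

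The proof is in Appendix A.

Informally, the cause is arithmetic. Fractions with denominators near $N$ leave a gap of length about $1/(2N)$ next to $\frac12$. As a threshold moves across the gap, one tail probability falls and the other rises. Since each has its own bound, their sum inside the gap must be below $\delta$ by order $N^{-1/2}$. This slack costs order $\sqrt N$ further observations on paths ending near $\frac12$. At best, the payment can be confined to a window of sample means of length about $N^{-5/8}$. That window has probability of order $N^{-1/8}$, which gives the cost $N^{3/8}\asymp\varepsilon^{-3/4}$.

### 2.2 Adaptation to the Unknown Proportion

A sequential scheme should also stop early when $p$ is far from $\frac12$. Measured against the normal sample size at $p$, its excess is of a larger order, because of skewness.

**Theorem 3.** *Let $\delta\in(0,1)$ and let $I\subset(0,1)$ be a compact interval of positive length. There are $c,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every tail-controlled scheme satisfies*

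$$\sup_{p\in I}\Big(\mathbb E_p[\tau]-\frac{z^2p(1-p)}{\varepsilon^2}\Big)\ge\frac c\varepsilon.$$

The proof is in Appendix B.

## 3 Attainment of the Lower Bounds

### 3.1 A Stopping Rule of Optimal Order

We specify the probability that sampling is still in progress given the current sample mean, and then read off the stopping rule.

Fix $p_0\in(0,\frac12)$ and constants $K,\kappa\ge1$. For $x\in[0,1]$, define a nominal sample size $n(x)=N[V(x)+\kappa\rho(x)]$, where

$$V(x)=4x(1-x)+(p_0-x)_+^3+(x-1+p_0)_+^3,\qquad \rho(x)=\sqrt{\frac{(1-2x)^2}{N}+N^{-5/4}}.$$

Put $\eta_0=N^{-5/16}$, $\eta_1=KN^{-1/4}$ and $d=KN^{-5/8}$. Define two logistic survival functions,

$$G_0(t)=\Big[1+\exp\frac{t-1}{\eta_0}\Big]^{-1},\qquad G_1(t)=\Big[1+\exp\frac{t-1-\frac{\pi^2}{12}(3+z^2)\eta_1^2}{\eta_1}\Big]^{-1}.$$

Let $\mathscr R$ be the set of fractions in $[0,1]$ with denominator at most $N^{1/8}$, and set

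$$a(x)=\frac14\sum_{y\in\mathscr R}\frac1{1+(x-y)^2/d^2},\qquad U(m,x)=[1-a(x)]\,G_0\Big(\frac m{n(x)}\Big)+a(x)\,G_1\Big(\frac m{n(x)}\Big).$$

The spread of $G_0$ averages out the lattice effect except near fractions with small denominators. There the more dispersed $G_1$ is mixed in. Its shift is chosen to lower both tail probabilities without, to leading order, transferring probability from one to the other.

Let $m_0=\lceil\frac N2\min V\rceil$ and $m_1=\lfloor2N\rfloor$. Define $u(m,k)$ to be $1$ for $m<m_0$, $U(m,k/m)$ for $m_0\le m<m_1$, and $0$ for $m=m_1$. For $m_0\le m\le m_1$, put

$$\overline u(m,k)=\frac km\,u(m-1,k-1)+\frac{m-k}m\,u(m-1,k),\qquad \Pi_m=\prod_{j=m_0}^m\frac{u(j,S_j)}{\overline u(j,S_j)},$$

where a term with coefficient zero is omitted.

Finally, rank $(X_1,\dots,X_{m_0})$ lexicographically, starting from $1$, among the $\binom{m_0}{S_{m_0}}$ binary strings with the same sum. Let $Y$ be this rank divided by $\binom{m_0}{S_{m_0}}$. Using the order of the observations in place of a random number follows Korn [10].

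**Stopping Rule G:** Stop at the first $m\ge m_0$ for which $\Pi_m<Y$, and report $\overline X_m$.

**Theorem 4.** *For every $\delta\in(0,1)$ and $p_0\in(0,\frac12)$, there are $K,\kappa,C,\varepsilon_0$ such that, for $\varepsilon<\varepsilon_0$, Stopping Rule G satisfies $\tau\le2N$, $\alpha_1\le\delta/2$ and $\alpha_2\le\delta/2$. Moreover,*

$$\sup_p\mathbb E_p[\tau]\le\frac{z^2}{4\varepsilon^2}+C\varepsilon^{-3/4},$$

*and*

$$\mathbb E_p[\tau]\le\frac{z^2p(1-p)}{\varepsilon^2}+\frac{C|1-2p|}\varepsilon+C\varepsilon^{-3/4}\qquad\text{for }p_0\le p\le1-p_0.$$

The proof is in Appendix C. Theorems 2 and 4 give (1), and the same rule attains the order in Theorem 3. We have not computed the constants, so the rule shows what is attainable rather than being ready for use at moderate $\varepsilon$.

### 3.2 The Role of the Two Restrictions

The lower bound in (1) needs both the sample mean and the separate control of the tails.

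**Theorem 5.** *Fix $\delta\in(0,1)$. There is a constant $C$ such that the following hold for all sufficiently small $\varepsilon$.*

*(a) There is a random sample size $\tau$, independent of the data, with $\mathbb E[\tau]\le N+C$ and $\Pr_p\{|\overline X_\tau-p|\ge\varepsilon\}\le\delta$ for all $p$.*

*(b) Let $W$ be uniform on $(-\frac12,\frac12)$ and independent of the data. For some fixed $n\le N+C$, the estimate $(S_n+W)/n$ has both tail probabilities at most $\delta/2$ for all $p$.*

The proof is in Appendix D. Both devices are familiar. Sample sizes of the form used in (a) appear in Table 1 of [3], and the smoothing in (b) goes back to [15].

## 4 Conclusion

For a binomial proportion estimated by the sample mean, the inclusion principle with separately controlled confidence limits can bring the worst-case expected sample size to within order $\varepsilon^{-3/4}$ of the normal approximation. No choice of such confidence sequences improves this order. Further gains require a different estimate or a joint treatment of the two tails. We have not determined the coefficient of $\varepsilon^{-3/4}$, or whether the upper bound extends to all distributions on $[0,1]$.

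## Appendix A. Proof of Theorem 2

Constants in this appendix depend only on $\delta$, and $N$ is large. By increasing $\alpha_1$ if necessary, we treat $\alpha_1,\alpha_2$ as upper bounds for the two tails with $\alpha_1+\alpha_2=\delta$. Define

$$\beta(t)=2\Phi(-z\sqrt t),\qquad\lambda=-\beta'(1)=z\phi(z),\qquad T=2+\frac1\lambda,\qquad M=\lfloor TN\rfloor.$$

We have $\beta(0)=1$, $\beta(1)=\delta$ and $\beta''>0$ on $(0,\infty)$. Hence $\delta+\lambda<1$, and on each compact subset of $(0,\infty)$,

$$\beta(t)-\delta+\lambda(t-1)\ge c(t-1)^2.\tag{2}$$

Let $g_t(y)=e^{-ty^2/2}$ and $k_t(y)=g_t(|y|+z)$. Then $\int g_t=\sqrt{2\pi/t}$ and $\int k_t=\beta(t)\int g_t$.

The first lemma provides multipliers for a Bayes-type argument in the tradition of [14, 18]. They are built so that no approximation error arises at $t=1$.

**Lemma 1.** *There are $\gamma>0$ and functions $w,w_0,w_1$, each lying between two positive multiples of $f(y)=e^{-\gamma|y|}$, such that $\int w_0=\delta\int w$ and*

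$$\iota\,w*k_t-w_0*g_t+(t-1)\,w_1*g_t\ \ge\ c(t-1)^2f*g_t.\tag{3}$$

*The inequality holds for $\iota=1$, $0<t\le T$, and also for $\iota=0$, $T-1\le t\le T$.*

**Proof.** Write $g,k$ for $g_1,k_1$, and $\dot g,\dot k$ for the $t$-derivatives at $t=1$. Take

$$w=f*g*g,\qquad w_0=f*g*k,\qquad w_1=f*(k*\dot g-g*\dot k).$$

The kernels convolved with $f$ have integrals $2\pi$, $2\pi\delta$ and $2\pi\lambda$. In particular, $\int w_0=\delta\int w$. For any kernel $J$,

$$\Big|\frac{f*J}f-\int J\Big|\le\int(e^{\gamma|y|}-1)\,|J(y)|\,dy.\tag{4}$$

As $\gamma\to0$, the right side tends to zero uniformly over kernels with a common Gaussian bound. Thus $w/f$, $w_0/f$ and $w_1/f$ converge uniformly to $2\pi$, $2\pi\delta$ and $2\pi\lambda$. For small $\gamma$, this gives the comparison with $f$. It also gives the case $\iota=0$, where $(t-1)\lambda-\delta\ge1-\delta$.

For $\iota=1$, fix $t_0\in(0,1)$ with $\int g_{t_0}\ge16z/(1-\delta-\lambda)$.

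Suppose first that $t\le t_0$. For small $\gamma$, (4) gives $f*g_t\ge f*g_{t_0}\ge8zf/(1-\delta-\lambda)$. Also,

$$f*k_t(v)=\int_{|y|>z}f(v-y+z\operatorname{sgn}y)\,g_t(y)\,dy\ge e^{-\gamma z}f*g_t(v)-2zf(v).$$

The left side of (3) is therefore at least $2\pi[\frac34(1-\delta-\lambda)-o(1)]\,f*g_t$ as $\gamma\to0$, uniformly in $t\le t_0$.

Now let $t_0\le t\le T$. The left side of (3) equals $f*J_t$, where

$$J_t=g*g*k_t-g*k*g_t+(t-1)(k*\dot g-g*\dot k)*g_t.$$

Both $J_t$ and $\partial_tJ_t$ vanish identically at $t=1$. By Taylor's formula, the kernels $J_t/(t-1)^2$ have a common Gaussian bound. By (2),

$$\int J_t=2\pi\sqrt{2\pi/t}\,[\beta(t)-\delta+\lambda(t-1)]\ge c(t-1)^2.$$

So (4) gives $f*J_t\ge c(t-1)^2f$ for small $\gamma$. Since $f*g_t\le Cf$ in this range, (3) follows. ∎

Fix a tail-controlled scheme and put

$$r=\max\Big\{\frac1N,\ \frac1N\sup_p\mathbb E_p[\tau]-1\Big\}.$$

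It suffices to prove $r\ge cN^{-5/8}$, so we may assume $r\le N^{-5/8}$.

**Lemma 2.** *There is a finite measure $\nu$ on pairs $(t,v)\in[\frac12,\frac32]\times\mathbb R$ such that, with*

$$A(\xi)=\int_{v\le\xi}k_t(\xi-v)\,d\nu,\qquad B(\xi)=\int_{v>\xi}k_t(\xi-v)\,d\nu,$$

*the following hold:*

*(i) $A\le\alpha_1+Cr$ and $B\le\alpha_2+Cr$ on $[-1,1]$.*

*(ii) $\int_{-1}^1(|A-\alpha_1|+|B-\alpha_2|)\le Cr$.*

*(iii) $\int_{|v|\le1}(t-1)^2\,d\nu\le Cr$ and $\int e^{-v^2/8}\,d\nu\le C$.*

*(iv) $\nu\{0<v\le\frac12N^{-1/2}\}=0$.*

**Proof.** For $\theta\in\mathbb R$, let $Q_\theta$ be the law of the experiment when $2p-1=\tanh(\theta/\sqrt N)$. Put

$$m=\min(\tau,M),\qquad t=m/N,\qquad v=\sqrt N(2\overline X_m-1).$$

At time $m$, the likelihood ratio of $Q_\theta$ to $Q_0$ is $\exp[t\theta v-Nt\ln\cosh(\theta/\sqrt N)]$. Let $d\mu=e^{tv^2/2}dQ_0$. Since $y^2/2-y^4/12\le\ln\cosh y\le y^2/2$, every bounded variable $Z$ determined at time $m$ satisfies

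$$\Big|\int Z\,g_t(\theta-v)\,d\mu-\int Z\,dQ_\theta\Big|\le\frac{C\theta^4}N\sup|Z|.\tag{5}$$

If $Z\ge0$, the first integral is at most the second.

Define $\widetilde A,\widetilde B$ as $A,B$ are defined, but with $\mu$ restricted to $\{\tau\le M\}$ in place of $\nu$. We claim that for all real $\xi$,

$$\widetilde A(\xi)\le\alpha_1+\frac{C(1+\xi^4)}N,\qquad\widetilde B(\xi)\le\alpha_2+\frac{C(1+\xi^4)}N.\tag{6}$$

With $\theta=\xi+z$, we have $\widetilde A(\xi)\le Q_\theta\{\tau\le M,\ v\le\xi\}$. This proves the first bound when $|\theta|>\sqrt N/2$, since its right side then exceeds $1$.

Otherwise let $\theta'=\sqrt N\operatorname{artanh}(\theta/\sqrt N)$, so that $|\theta'-\theta|\le|\theta|^3/N$. Because $z=2\varepsilon\sqrt N$, the event $\{\tau\le M,\ v\le\xi\}$ is a lower-tail error under $Q_{\theta'}$. Its $Q_{\theta'}$-probability is thus at most $\alpha_1$. On the first $M$ observations, the Kullback–Leibler divergence between $Q_\theta$ and $Q_{\theta'}$ is at most $T(\theta-\theta')^2/2$. Pinsker's inequality now gives the first bound in (6). The second follows in the same way with $\theta=\xi-z$.

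Evaluate (3) at $v$ with $\iota=\mathbf 1\{\tau\le M\}$, and integrate with respect to $\mu$. Using (5), $\int w_0=\delta\int w$ and $\int(t-1)\,dQ_\theta\le r$, we obtain

$$\int w\,(\delta-\widetilde A-\widetilde B)+c\int(t-1)^2\,f*g_t(v)\,d\mu\le Cr.$$

Together with (6) and $r\ge1/N$, this yields

$$\int w\,\big(|\widetilde A-\alpha_1|+|\widetilde B-\alpha_2|\big)\le Cr,\qquad\int(t-1)^2\,f*g_t(v)\,d\mu\le Cr.\tag{7}$$

For $|\xi|\le1$ and $t\le T$,

$$f*g_t(v)\ge e^{-2\gamma}g_t(\xi-v)\int_{-1}^1e^{-ty^2/2}\cosh\big(ty(\xi-v)\big)\,dy\ge c\,g_t(\xi-v).$$

Consequently,

$$\int(t-1)^2g_t(\xi-v)\,d\mu\le Cr\qquad\text{for }|\xi|\le1.\tag{8}$$

Let $\nu$ be the image under $(t,v)$ of the restriction of $\mu$ to $\{|t-1|\le\frac12\}$. On this event $\tau<M$. Since $k_t\le g_t$, (8) shows that $\widetilde A-A$ and $\widetilde B-B$ lie between $0$ and $Cr$ on $[-1,1]$. So (6) and (7) give (i) and (ii).

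The first part of (iii) follows from (8) at $\xi=0$. For the second part, $\int g_t(\theta-v)\,d\nu\le1$ implies $\nu\{|v-\theta|\le1\}\le e^{3/4}$ for every $\theta$.

Finally, $m(2\overline X_m-1)$ is an integer. Hence $v>0$ and $t\le\frac32$ imply $v\ge\frac23N^{-1/2}$, which proves (iv). ∎

The next lemma turns the integral bound (ii) into a pointwise bound. It is the source of the exponent.

**Lemma 3.** *If $|b|\le r^{1/5}$, then $|A(b)+B(b)-\delta|\le Cr^{4/5}$.*

**Proof.** Put $h=r^{1/5}$. For $-1\le\xi<\xi'\le1$, the definition of $A$ and (iii) give

$$A(\xi')-A(\xi)\ge c\,\nu\{\xi<v\le\xi'\}-C(\xi'-\xi).$$

By (ii), some $\xi\in[-4h,-3h]$ has $A(\xi)\ge\alpha_1-Cr/h$. Taking $\xi'=3h$ and using (i), we get

$$\nu\{|v|<3h\}\le C(h+r/h)\le Ch.\tag{9}$$

The linear functional

$$\mathcal DF=F(b)-\frac38\int_{-1}^1F(b+hy)(3-5y^2)\,dy$$

vanishes on polynomials of degree at most three. We apply it to

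$$\Psi(\xi)=A(\xi)+B(\xi)+z\int_0^\xi(A-B).$$

By (ii), the last term equals $z(\alpha_1-\alpha_2)\xi+O(r)$ on $[-1,1]$. Using (ii) again,

$$\mathcal D\Psi=A(b)+B(b)-\delta+O(r/h).\tag{10}$$

On the other hand, $\Psi(\xi)$ equals $\int\psi_t(|\xi-v|)\,d\nu$ up to an additive constant, where

$$\psi_t(y)=g_t(y+z)+z\int_0^yg_t(s+z)\,ds,\qquad\psi_t'(0)=z(1-t)g_t(z).$$

Thus the corner of $\xi\mapsto\psi_t(|\xi-v|)$ has size proportional to $t-1$. We consider two cases.

- If $|v|<3h$, then on $[b-h,b+h]$ this function equals $\psi_t'(0)|\xi-v|$ plus a quadratic polynomial plus $O(h^3)$. Its image under $\mathcal D$ is $O(|t-1|h+h^3)$.
- If $|v|\ge3h$, the function is smooth on that interval, with fourth derivative $O(e^{-v^2/8})$. Its image is $O(h^4e^{-v^2/8})$.

By (iii), (9) and the Cauchy–Schwarz inequality,

$$|\mathcal D\Psi|\le C\big(h\sqrt{rh}+h^4\big).$$

Each of $r/h$, $h\sqrt{rh}$ and $h^4$ equals $r^{4/5}$, so (10) proves the lemma. ∎

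We can now finish the proof of Theorem 2. Let $b=\frac14N^{-1/2}$, which is less than $r^{1/5}$. For $y\ge0$ and $t\ge\frac12$, we have $k_t(y+b)\le e^{-zb/2}k_t(y)$. By (iv), $\nu$ has no mass in $\{0<v\le2b\}$. Hence (i) gives

$$A(b)+B(b)\le e^{-zb/2}[A(0)+B(2b)]\le e^{-zb/2}\delta+Cr\le\delta-cN^{-1/2}.$$

Lemma 3 forces $r^{4/5}\ge cN^{-1/2}$, that is, $r\ge cN^{-5/8}$. Therefore $\sup_p\mathbb E_p[\tau]\ge N+cN^{3/8}$. ∎

## Appendix B. Proof of Theorem 3

We retain $\beta,\lambda,T,M$ and the convention $\alpha_1+\alpha_2=\delta$ from Appendix A. Constants may now also depend on $I$. Put

$$n_0(p)=\frac{z^2p(1-p)}{\varepsilon^2},\qquad r=\max\Big\{\varepsilon^2,\ \sup_{p\in I}\frac{\mathbb E_p[\tau]}{n_0(p)}-1\Big\}.$$

It suffices to show that $r\ge c\varepsilon$.

Give $p$ the uniform prior on $(0,1)$, and let $\mathbb E$ denote the joint expectation. Set $m=\min(\tau,M)$ and $x=\overline X_m$, and let $\mathscr F$ be the information available at time $m$. Whatever the stopping rule, the posterior density is proportional to $e^{-mD(x,p)}$, where $D$ is the Bernoulli Kullback–Leibler divergence.

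Let $w$ be a probability density supported in $I$ that is the square of a smooth function. Then $\sqrt w$ is Lipschitz and $|w'|\le C\sqrt w$. Define $\overline w=\mathbb E[w(p)\mid\mathscr F]$ and

$$\Lambda=\mathbb E\Big[w(p)\Big(\mathbf 1\{\tau\le M,\ |p-x|\ge\varepsilon\}-\delta+\lambda\Big(\frac m{n_0(p)}-1\Big)\Big)\ \Big|\ \mathscr F\Big].$$

Choose a compact interval $I'\subset(0,1)$ with $I$ in its interior. For a small constant $t_0$ chosen below, let

$$\mathscr G=\{t_0N<\tau\le M,\ x\in I'\}.$$

On $\mathscr G$, put $t=m/n_0(x)$. This variable stays in a compact subset of $(0,\infty)$.

*The event $\mathscr G$.* Let $s(x)=(1-2x)/[x(1-x)]$, and let $\phi_t$ be the centered normal density with variance $1/(tz^2)$. For small $\varepsilon|y|$,

$$mD(x,x+\varepsilon y)=tz^2\Big[\frac{y^2}2-\frac{\varepsilon s(x)y^3}3\Big]+O(\varepsilon^2y^4),$$

and $D(x,p)\ge2(x-p)^2$ everywhere. The posterior density of $y=(p-x)/\varepsilon$ is therefore

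$$\phi_t(y)\Big[1+\frac{\varepsilon tz^2s(x)y^3}3\Big]+O(\varepsilon^2e^{-cy^2}).\tag{11}$$

Expand $w(p)$ and $w(p)/n_0(p)$ about $x$. In $\Lambda$, all terms of order $\varepsilon$ are odd in $y$ and integrate to zero. By (2),

$$\Lambda=w(x)[\beta(t)-\delta+\lambda(t-1)]+O(\varepsilon^2)\ge c\,w(x)(t-1)^2-C\varepsilon^2.$$

*The complement of $\mathscr G$.* Here we show that $\Lambda\ge c\overline w-C\varepsilon^2$.

If $\tau>M$, then $m/n_0(p)\ge T-1$, so $\Lambda\ge(1-\delta)\overline w$.

If $t_0N<\tau\le M$ and $x\notin I'$, then $\mathbb E[(p-x)^2\mid\mathscr F]=O(\varepsilon^2)$. Chebyshev's inequality gives $\overline w=O(\varepsilon^2)$, and hence $\Lambda=O(\varepsilon^2)$.

If $\tau\le t_0N$, then

$$\Lambda\ge(1-\delta-\lambda)\overline w-\mathbb E\big[w(p)\mathbf 1\{|p-x|<\varepsilon\}\mid\mathscr F\big].$$

The last term vanishes unless $x\in I'$. In that case, put $L=8/(1-\delta-\lambda)$. For $t_0$ small enough, the posterior density is at least half its maximum throughout $[x-L\varepsilon,x+L\varepsilon]$. Any two points $p,p'$ of this interval satisfy $w(p)\le2w(p')+C\varepsilon^2$. The last term is thus at most $4\overline w/L+C\varepsilon^2$, as required.

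*Comparison of the two tails.* By the definition of $r$,

$$\mathbb E[\Lambda]\le\lambda r-\int w(p)\big(\delta-\Pr\nolimits_p\{\tau\le M,\ |\overline X_\tau-p|\ge\varepsilon\}\big)\,dp.$$

The integral is nonnegative. The lower bounds for $\Lambda$ show that it is $O(r)$, and that

$$\mathbb E[w(p);\mathscr G^c]+\mathbb E[w(x)(t-1)^2;\mathscr G]\le Cr.\tag{12}$$

The two tails are bounded separately by $\alpha_1$ and $\alpha_2$. So the $w$-average of each, restricted to $\{\tau\le M\}$, is within $O(r)$ of its bound. With (12), this gives

$$\mathbb E\big[w(p)\operatorname{sgn}(p-x)\mathbf 1\{|p-x|\ge\varepsilon\};\mathscr G\big]=\alpha_1-\alpha_2+O(r).$$

By (11), the left side equals $\varepsilon\,\mathbb E[w'(x)h_1(t)+w(x)s(x)h_2(t);\mathscr G]+O(\varepsilon^2)$, where

$$h_1(t)=\int_{|y|\ge1}|y|\,\phi_t(y)\,dy,\qquad h_2(t)=\frac{tz^2}3\int_{|y|\ge1}|y|^3\phi_t(y)\,dy>0.$$

In this expectation, replace $t$ by $1$, then replace $x$ by $p$, and then drop the restriction to $\mathscr G$. By (11), (12) and $|w'|\le C\sqrt w$, the three errors are $O(\sqrt r)$, $O(\varepsilon)$ and $O(\sqrt r)$. Since $\int w'=0$ and $\varepsilon\le\sqrt r$,

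$$\alpha_1-\alpha_2=\varepsilon h_2(1)\int ws+O(r).$$

The left side does not depend on $w$. As $s$ is not constant on $I$, we can fix two densities $w$ with different values of $\int ws$. Subtracting the two identities gives $r\ge c\varepsilon$. ∎

## Appendix C. Derivation of Stopping Rule G

Fix $p_1\in(0,p_0)$ so small that $p_1/(m_0\varepsilon^2)\le\delta/2$ for every $\varepsilon$. This is possible because $m_0\varepsilon^2\ge z^2(\min V)/8$.

Through Lemma 8, constants depend only on $\delta$ and $p_0$. In particular, they do not depend on $K$ or $\kappa$, although $N$ is assumed large in terms of $K$ and $\kappa$.

We use the following classical expansion of Uspensky [17, Chapter VII]; see also [2].

**Lemma 4.** *Let $\sigma^2=p(1-p)$ and $\xi=(y-mp)/(\sigma\sqrt m)$. Uniformly in real $y$ and in $p$ in a compact subset of $(0,1)$,*

$$\Pr\nolimits_p\{S_m\le y\}=\Phi(\xi)+\frac{\phi(\xi)}{\sigma\sqrt m}\Big[\frac{(1-2p)(1-\xi^2)}6+\frac12-\langle y\rangle\Big]+O\Big(\frac1m\Big).$$

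*Taking the jump at an integer $y$ gives $\Pr_p\{S_m=y\}=\phi(\xi)/(\sigma\sqrt m)+O(1/m)$.*

### C.1 Properties of the Construction

Direct calculation gives $0<V(x)\le1-\frac12(1-2x)^2$ and

$$cN\le n\le1.1N,\qquad|n'|+|n''|\le CN,\qquad|n'|/n\le C\sqrt N\rho.\tag{13}$$

Distinct points of $\mathscr R$ are at least $N^{-1/4}$ apart. It follows that

$$a\le\frac12,\qquad|a'|\le\frac ad,\qquad|a''|\le\frac{2a}{d^2},\qquad\int_0^1a\le CdN^{1/4},\qquad\int_Ja\le Cd\tag{14}$$

for every interval $J\subset[0,1]$ of length at most $N^{-1/2}$.

For real $m\in[m_0,m_1]$, let $t=m/n(x)$ and $e_i=e_i(m,x)=\exp(-|t-1|/\eta_i)$. The logistic functions satisfy

$$-G_i'(t)\asymp e_i/\eta_i,\qquad|G_i''(t)|\le Ce_i/\eta_i^2,\qquad|G_1(t)-G_0(t)|\le Ce_1.$$

Since $d\le\eta_0\le\eta_1$, differentiation yields

$$-\partial_mU\ge\frac cN\Big(\frac{e_0}{\eta_0}+\frac{ae_1}{\eta_1}\Big),\qquad|\partial_x^2U|\le C\Big(\frac{e_0}{\eta_0^2}+\frac{ae_1}{d^2}\Big).\tag{15}$$

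The sum of $e_i$ over integer $m$ is at most $CN\eta_i$. Each of $a,e_0,e_1$ changes by a bounded factor when $m$ changes by at most $1$ and $x$ changes by $O(1/N)$.

Let $\tau^*$ denote Stopping Rule G with $Y$ replaced by an independent uniform variable $Y^*$ on $(0,1]$. We analyze $\tau^*$ first.

**Lemma 5.** *If $K$ is large enough, then $u\le\overline u$, and*

$$\Pr\nolimits_p\{\tau^*>m,\ S_m=k\}=u(m,k)\Pr\nolimits_p\{S_m=k\}.$$

**Proof.** The inequality is immediate at times $m_0$ and $m_1$. Let $m_0\le m<m_1-1$ and $x=k/(m+1)$. Then $\overline u(m+1,k)$ is the expectation of $U(m,\cdot)$ under a distribution with mean $x$ that is supported within $1/m$ of $x$. By (15),

$$\overline u(m+1,k)-u(m+1,k)\ge\frac cN\Big(\frac{e_0}{\eta_0}+\frac{ae_1}{\eta_1}\Big)-\frac C{N^2}\Big(\frac{e_0}{\eta_0^2}+\frac{ae_1}{d^2}\Big).$$

This is nonnegative for large $K$, since $N\eta_0\to\infty$ and $\eta_1/(Nd^2)=1/K$.

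Thus, on reaching $(m,k)$, the rule continues with probability $u(m,k)/\overline u(m,k)$. If the stated identity holds at time $m-1$, then

$$\Pr\nolimits_p\{\tau^*\ge m,\ S_m=k\}=\overline u(m,k)\Pr\nolimits_p\{S_m=k\}.$$

The identity at time $m$ follows, and induction completes the proof. ∎

Integrals in $t$ below are over $[m_0/n(x),m_1/n(x)]$. This interval contains $[\frac23,\frac32]$ and lies in a fixed compact subset of $(0,\infty)$.

**Lemma 6.** *If $|\psi|,|\psi'|,|\psi''|\le1$ on this interval, then*

$$\int(G_0-\mathbf 1_{t\le1})\,\psi\,dt=O(N^{-5/8}),$$

$$\int(G_1-\mathbf 1_{t\le1})\,\psi\,dt=\frac{\pi^2\eta_1^2}{12}\big[(3+z^2)\psi(1)+2\psi'(1)\big]+O(N^{-5/8}).$$

**Proof.** Let $1+Z_i$ have survival function $G_i$. Up to an exponentially small error, the integral involving $G_i$ is

$$\psi(1)\mathbb E[Z_i]+\tfrac12\psi'(1)\mathbb E[Z_i^2]+O(\mathbb E|Z_i|^3).$$

Here $\mathbb E[Z_0]=0$, $\mathbb E[Z_1]=\frac{\pi^2}{12}(3+z^2)\eta_1^2$ and $\operatorname{Var}Z_i=\pi^2\eta_i^2/3$. Finally, $\eta_0^2=N^{-5/8}$ and $\eta_1^3\le N^{-5/8}$. ∎

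The next lemma uses the standard block estimate for the sequence $\langle mx\rangle$; compare [11, Chapter 2].

**Lemma 7.** *Let $(\omega_m)_{m\in\mathbb Z}$ be finitely supported, with $\sum|\omega_m|\le1$ and $\sum|\omega_{m+1}-\omega_m|\le1/(N\eta_0)$. Then, for every $x\in[0,1]$,*

$$\Big|\sum_m\omega_m\big(\langle mx\rangle-\tfrac12\big)\Big|\le C\big(N^{-1/8}+a(x)\big).$$

**Proof.** Let $\Delta$ be the distance from $x$ to $\mathscr R$. If $\Delta\le d$, then $a(x)\ge\frac18$ and the bound is trivial.

Suppose $\Delta>d$, so that $a(x)\ge d^2/(8\Delta^2)$. Dirichlet's approximation theorem gives a reduced fraction $j/q$ with $q\le1/\Delta$ and $|x-j/q|<\Delta/q\le q^{-2}$. This fraction is closer to $x$ than any point of $\mathscr R$, so $q>N^{1/8}$.

For $q$ consecutive values of $m$, the points $mx$ modulo $1$ are obtained from a translate of the grid $\{i/q\}$ by moving each point less than $1/q$. At most two of them cross an integer. Hence the sum of $\langle mx\rangle-\frac12$ over such a block has modulus at most $4$.

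Divide $\mathbb Z$ into blocks of length $q$, and on each block replace $\omega_m$ by its value of least modulus. This bounds the sum in the lemma by

$$\frac4q+\frac q{N\eta_0}\le4N^{-1/8}+N^{-1/16}\frac d\Delta\le5N^{-1/8}+\frac{d^2}{\Delta^2}.\qquad∎$$

### C.2 Tail Probabilities

**Lemma 8.** *If $K$ and $\kappa$ are large enough, then both tail probabilities of $\overline X_{\tau^*}$ are at most $\delta/2-N^{-5/8}$ for all $p\in[p_1,1-p_1]$.*

**Proof.** Since $U(m,x)=U(m,1-x)$, it suffices to treat the lower tail. Put $x=p-\varepsilon$, and evaluate $n,a,\rho$ at $x$. Let

$$\sigma^2=p(1-p),\qquad\zeta=\frac{\varepsilon\sqrt n}\sigma,\qquad\mathcal E=\rho+aN^{-1/2}.$$

Note that $\mathcal E\ge\rho\ge N^{-5/8}$. From $V(x)\ge4p(1-p)-2z\rho$, we get $\zeta^2\ge z^2(1+\kappa\rho/2)$ when $\kappa\ge4z$. Therefore

$$z+c\kappa\rho\le\zeta\le C.\tag{16}$$

Let $F_m=\Pr_p\{S_m\le mx\}$, $j_m=\lfloor(m+1)x\rfloor$ and $b_m=\Pr_p\{S_m=j_m\}$. The indicator of $\{S_m\le mx\}$ can change at the next step only if $S_m=j_m$. More precisely,

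$$\big(F_{m+1}-F_m,\ j_m-mx\big)=\begin{cases}\big(-pb_m,\ -\langle mx\rangle\big)&\text{if }\langle mx\rangle<1-x,\\ \big((1-p)b_m,\ 1-\langle mx\rangle\big)&\text{otherwise.}\end{cases}\tag{17}$$

Telescoping the indicator up to time $\tau^*$ and using Lemma 5 gives the exact formula

$$\Pr\nolimits_p\{\overline X_{\tau^*}\le x\}=F_{m_0}+\sum_{m=m_0}^{m_1-1}(F_{m+1}-F_m)\,U(m,j_m/m).$$

Expand $U(m,\cdot)$ about $x$. Since $b_m=O(N^{-1/2})$, (15) bounds the total second-order remainder by $CN^{-3/2}(\eta_0^{-1}+a\eta_1d^{-2})=O(\mathcal E)$. The probability thus equals $\Sigma_1+\Sigma_2+O(\mathcal E)$, where

$$\Sigma_1=F_{m_0}+\sum_m(F_{m+1}-F_m)U(m,x),\qquad\Sigma_2=\sum_m(F_{m+1}-F_m)(j_m-mx)\frac{\partial_xU(m,x)}m.$$

*The sum $\Sigma_1$.* Summation by parts shows that $\Sigma_1$ is a weighted average of $F_{m_0},\dots,F_{m_1}$. The interior weights are $U(m-1,x)-U(m,x)$, and the two end weights are exponentially small. With $t=m/n$, Lemma 4 gives

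$$F_m=\Phi(-\zeta\sqrt t)+\frac{\phi(\zeta\sqrt t)}{\sigma\sqrt m}\Big(\frac12-\langle mx\rangle\Big)+O(\rho).$$

Consider the oscillating term. The weights that come from $G_1$ have total mass $a$, so they contribute $O(aN^{-1/2})$. The interior weights that come from $G_0$ form a unimodal sequence with maximum $O(1/(N\eta_0))$. The factor $\phi(\zeta\sqrt t)/(\sigma\sqrt m)$ is monotone and $O(N^{-1/2})$. By Lemma 7, these weights contribute $O(N^{-5/8}+aN^{-1/2})=O(\mathcal E)$.

Let $\psi(t)$ be the derivative of the smooth term $\Phi(-\zeta\sqrt t)$. That term contributes

$$\Phi(-\zeta)+\int\big[U(nt,x)-\mathbf 1_{t\le1}\big]\psi(t)\,dt+O(1/N).$$

We have $\psi(1)=-\frac12\zeta\phi(\zeta)$ and $\psi'(1)=-\frac12(1+\zeta^2)\psi(1)$. By Lemma 6,

$$\Sigma_1=\Phi(-\zeta)-\frac{\pi^2}{24}\,a\eta_1^2\,\zeta\phi(\zeta)\,(2+z^2-\zeta^2)+O(\mathcal E).\tag{18}$$

*The sum $\Sigma_2$.* We have

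$$\partial_xU=a'(G_1-G_0)-\frac{n'}n\,t\,\big[(1-a)G_0'+aG_1'\big].$$

By (13), the second term contributes $O(N^{-1/2}|n'|/n)=O(\rho)$.

For the first term, put $\chi_m=\frac12\langle mx\rangle(1-\langle mx\rangle)$. In the two cases of (17), the quantity $\frac12x(1-x)+\chi_m-\chi_{m+1}$ equals $x\langle mx\rangle$ and $(1-x)(1-\langle mx\rangle)$, respectively. Hence (17) and Lemma 4 give

$$(F_{m+1}-F_m)(j_m-mx)=\frac{\phi(\zeta\sqrt t)}{\sigma\sqrt m}\Big[\frac{x(1-x)}2+\chi_m-\chi_{m+1}\Big]+O\Big(\frac1N\Big).$$

The remainder $O(1/N)$ contributes $O(|a'|\eta_1/N)=O(N^{-5/8})$.

The sequence $m^{-3/2}\phi(\zeta\sqrt t)(G_1-G_0)(t)$ has supremum and total variation $O(N^{-3/2})$. Summation by parts therefore bounds the contribution of $\chi_m-\chi_{m+1}$ by $C|a'|N^{-3/2}=O(N^{-7/8})$. Replacing the remaining sum by an integral causes an error of the same order. Thus

$$\Sigma_2=\frac{a'\,x(1-x)}{2\sigma\sqrt n}\int(G_1-G_0)(t)\,t^{-3/2}\phi(\zeta\sqrt t)\,dt+O(\mathcal E).$$

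By Lemma 6, the integral equals $\frac{\pi^2}{12}\eta_1^2\phi(\zeta)(z^2-\zeta^2)+O(N^{-5/8})$. The shift of $G_1$ was chosen to make its leading term vanish at $\zeta=z$. Since $|a'|/\sqrt n\le CaN^{1/8}$,

$$|\Sigma_2|\le CK^2N^{-3/8}(\zeta-z)+C\mathcal E.\tag{19}$$

Combining (16), (18) and (19), we find for large $N$ that

$$\Pr\nolimits_p\{\overline X_{\tau^*}\le x\}\le\frac\delta2-c(\zeta-z)-cK^2aN^{-1/2}+C\big(\rho+aN^{-1/2}\big).$$

A large $K$ absorbs the term $CaN^{-1/2}$. By (16), a large $\kappa$ then makes the right side at most $\delta/2-\rho$. ∎

### C.3 Expected Sample Size

Fix $K$ and $\kappa$ as above. From here on, constants may depend on them.

**Lemma 9.** *We have $\mathbb E_p[\tau^*]=n(p)+O(N^{3/8})$ uniformly in $p\in[p_1,1-p_1]$, and $\mathbb E_p[\tau^*]=n(p)+O(N^{3/4})$ uniformly in $p\in(0,1)$.*

**Proof.** Put $H(m,x)=a(x)\,(G_1-G_0)(m/n(x))$. By Lemma 5,

$$\mathbb E_p[\tau^*]=m_0+\sum_{m=m_0}^{m_1-1}\mathbb E_p\Big[G_0\Big(\frac m{n(\overline X_m)}\Big)\Big]+\sum_{m=m_0}^{m_1-1}\mathbb E_p[H(m,\overline X_m)].\tag{20}$$

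By (13), $e_i(m,x)\le e_i(m,p)\exp(C|x-p|/\eta_i)$. Since $\eta_i\ge N^{-1/2}$, Hoeffding's inequality gives

$$\mathbb E_p\big[|\overline X_m-p|^j\exp(C|\overline X_m-p|/\eta_i)\big]\le CN^{-j/2}\qquad\text{for }j=0,2.$$

Expand $G_0(m/n(\cdot))$ about $p$. The linear term has mean zero, so the first two terms of (20) add up to

$$m_0+\sum_mG_0\Big(\frac m{n(p)}\Big)+O\Big(\sum_m\frac{e_0(m,p)}{N\eta_0^2}\Big)=n(p)+O(N^{5/16}).$$

Since $|H|\le Ce_1$, the last sum in (20) is $O(N\eta_1)=O(N^{3/4})$. This proves the second assertion.

Now let $p\in[p_1,1-p_1]$, and define

$$\varphi(m,x)=\frac{\sqrt m}\sigma\,\phi\Big(\frac{\sqrt m(x-p)}\sigma\Big),\qquad\Gamma(x)=\sqrt N\,e^{-cN(x-p)^2}.$$

For a suitable $c$, we have $|\partial_m^j\varphi|\le CN^{-j}\Gamma$ for $j\le2$, and $|\partial_x\varphi|\le C\sqrt N\,\Gamma$. We estimate the last sum in (20) in three steps.

First, Lemma 4 gives $\Pr_p\{S_m=k\}=\varphi(m,k/m)/m+O(1/N)$. By (14), the remainders contribute at most

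$$\frac CN\sum_{m,k}a(k/m)\,e_1(m,k/m)\le CN\eta_1\int_0^1a\le CN^{3/8}.$$

Second, $|\partial_x(H\varphi)|\le C\Gamma e_1/d$. Replacing the sums over $k$ by integrals over $x$ therefore causes a total error $O(\eta_1/d)=O(N^{3/8})$.

Third, for fixed $x$, comparison with an integral and Lemma 6 give

$$\sum_m(G_1-G_0)\Big(\frac m{n(x)}\Big)\varphi(m,x)=O\big(N\eta_1^2\,\Gamma(x)\big)=O\big(\sqrt N\,\Gamma(x)\big).$$

The last bound in (14) implies $\int a\Gamma\le Cd\sqrt N$. The main term is thus $O(Nd)=O(N^{3/8})$. ∎

### C.4 Proof of Theorem 4

Let $\ell=\binom{m_0}{S_{m_0}}$. Given $(S_m)_{m\ge m_0}$, which determines every $\Pi_m$, the variable $Y$ is uniform on $\{1/\ell,\dots,1\}$. We may therefore couple the two rules by $Y=\lceil\ell Y^*\rceil/\ell$. Then $\tau\le\tau^*\le2N$, and

$$\Pr\nolimits_p\{\tau\ne\tau^*\}\le m_1\,\mathbb E_p[1/\ell]=m_1\sum_{k=0}^{m_0}p^k(1-p)^{m_0-k}.$$

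This is exponentially small for $p\in[p_1,1-p_1]$, so Lemma 8 gives both tail bounds for such $p$.

For the other values of $p$, Doob's inequality for the reversed martingale $\overline X_m$ gives

$$\Pr\nolimits_p\Big\{\max_{m_0\le m\le m_1}|\overline X_m-p|\ge\varepsilon\Big\}\le\frac{p(1-p)}{m_0\varepsilon^2}\le\frac\delta2.$$

Hence $\alpha_1,\alpha_2\le\delta/2$.

For $p\in[p_0,1-p_0]$, we have $NV(p)=z^2p(1-p)/\varepsilon^2$ and $N\rho(p)\le\sqrt N|1-2p|+N^{3/8}$. Lemma 9 gives the last assertion of the theorem.

Finally, for every $p$,

$$n(p)\le N-\tfrac12N(1-2p)^2+\kappa\sqrt N|1-2p|+\kappa N^{3/8}\le N+\tfrac12\kappa^2+\kappa N^{3/8}.$$

Outside $[p_1,1-p_1]$, the first inequality also gives $n(p)\le(1-c)N$. The two parts of Lemma 9 now yield $\sup_p\mathbb E_p[\tau]\le N+CN^{3/8}$. ∎

## Appendix D. Proof of Theorem 5

All sample sizes below are asymptotic to $N$. Chebyshev's inequality therefore handles $p$ outside a fixed compact subinterval of $(0,1)$. Inside that interval we use Lemma 4, with $\xi=\varepsilon\sqrt n/\sigma$.

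*Part (a).* Let $n_j=\lfloor j/(2\varepsilon)\rfloor+1$, so that $0<\langle2n_j\varepsilon\rangle\le2\varepsilon$. For $n=n_j$, apply Lemma 4 at $np-n\varepsilon$ and take its left limit at $np+n\varepsilon$. In the sum of the two tails, the skewness terms cancel. The fractional parts leave $\phi(\xi)/(\sigma\sqrt n)$ multiplied by either $\langle2n\varepsilon\rangle$ or $\langle2n\varepsilon\rangle-1$. Since $\sigma\le\frac12$,

$$\Pr\nolimits_p\{|\overline X_n-p|\ge\varepsilon\}\le\beta(n/N)+C/N.$$

Consecutive $n_j$ differ by $O(\sqrt N)$. Randomize between two of them so that the mean is $N+C_0$. By Taylor's formula, the error probability is at most $\delta-\lambda C_0/N+C/N$, where $C$ does not depend on $C_0$ once $N$ is large. A large $C_0$ proves (a).

*Part (b).* Averaging Lemma 4 over a unit interval of $y$ reduces the fractional-part term to $O(1/n)$. Each tail of $(S_n+W)/n$ is therefore

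$$\Phi(-\xi)+O\Big(\frac{|1-2p|}{\sqrt N}+\frac1N\Big).$$

For $n=\lceil N+C_0\rceil$, we have $\Phi(-\xi)\le\delta/2-c[(1-2p)^2+C_0/N]$. For large $C_0$, the subtracted term absorbs the remainder. ∎
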